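\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,dsfont,natbib}

\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\np}{n_{\mathrm{perm}}}
\newcommand{\kl}{\mathrm{kl}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bf The minimax price of permutation tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Permutation tests are known to attain the minimax rate in a growing list of two-sample and independence problems. We determine how many more observations they can need than the best test that is valid for i.i.d.\ data, for arbitrary classes of alternatives and uniformly in the error levels. If the type I and II errors are $\alpha$ and $\beta$, the ratio of sample sizes is at most a universal constant times $\sqrt{1+\log(1/\beta)/\log(1/\alpha)}$, and this factor is attained in multinomial problems. Thus permutation tests are always rate optimal when $\alpha\le\beta$, but not when $\beta$ is much smaller than $\alpha$. In one problem on $d$ categories, every permutation test needs order $d$ observations where order $\sqrt d$ suffice. For two-sample testing we find the price for each individual class of alternatives: apart from an additive $\log(1/\beta)$, the permutation sample complexity at $(\alpha,\beta)$ has the same order as the unrestricted sample complexity at $(\alpha\beta,\beta)$. The proofs use a concentration bound for $U$-statistics that is quadratic in the number of blocks, a correlation inequality for random permutations, and an analytic version of the Sauer--Shelah--Pajor lemma.
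\end{abstract}

\section{Introduction}

A permutation test controls the type I error conditionally on the unordered observations. This is the source of its finite-sample validity. It is also more than a statistician with i.i.d.\ data asks for, since the level of a test is an average over samples. Whether conditioning wastes power has been debated since the exchange between Fisher and \citet{barnard1947} on $2\times2$ tables.

\citet{kim2022} posed the question in minimax terms. They showed that permutation tests based on degenerate $U$-statistics attain the optimal separation rates for multinomial and smooth alternatives. They also developed exponential inequalities to improve the dependence on the level $\alpha$, and left the dependence on the type II error $\beta$ as a problem for future work. Their examples suggest that permutation calibration never costs more than a constant factor in sample size. In this paper we determine the extent to which this is true.

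\subsection{What an unconditional test can gain}

Consider two samples of size $n$ from distributions on $d$ categories, with the alternative that the distributions have disjoint supports. This is two-sample testing in the $\ell_1$ distance at the largest possible separation. Reject when no category appears in both samples. This test never makes a type II error. It has level $0.05$ once $n\ge C\sqrt d$, because every distribution on $d$ categories produces coincidences at that sample size.

A permutation test cannot use this argument. If all $2n$ observations happen to be distinct, the permutation distribution carries no information, and the test must usually accept. That event can have probability $e^{-O(n^2/d)}$ under the alternative. Hence every permutation test needs $n\gtrsim\sqrt{d\log(1/\beta)}$ for $\beta\ge e^{-d/8}$, which is of order $d$ at the end of this range. We show that this example is the worst possible.

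\subsection{Challenges and related work}

\citet{lehmann1949} showed that tests of exact size $\alpha$ over a full nonparametric null are permutation tests. This does not cover conservative tests such as the one above, and most minimax optimal tests are conservative. The large-sample theory of \citet{hoeffding1952} and \citet{chung2013} treats statistics with a limiting distribution at a fixed level. Non-asymptotic guarantees are available for particular statistics and classes \citep{kim2022,berrett2021,schrab2023,domingo2025}; see \citet{schrab2025} for kernel tests and \citet{zou2026} for recent inequalities for permuted quadratic statistics. \citet{diakonikolas2021} found the sample complexity of multinomial testing when $\alpha=\beta$ is small, using fixed thresholds. They noted that the bounds of \citet{kim2022} do not reach it.

A general answer has to start from a test about which nothing is known except its error probabilities. One case is easy. In two-sample testing, permuted data resemble an i.i.d.\ sample from the mixture of the two populations \citep[e.g.][]{chung2013}, and this essentially settles the case $\alpha\le\beta$. Three difficulties remain. For independence testing, the permuted sample can be singular with respect to every product law, so the level of the given test says nothing directly about it. When $\beta\ll\alpha$, we must control events far rarer than those the level constrains. Finally, a characterization requires a lower bound that applies to every permutation test and every class.

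The gap between i.i.d.\ and exchangeable data has also been studied by \citet{hutter2022}, who tests one against the other through count statistics, and by \citet{vovk2025} in conformal prediction. Lemma~\ref{lem:decomp} is similar in spirit to Vovk's separation of evidence against the i.i.d.\ hypothesis into evidence against exchangeability and evidence in the unordered sample. We credit the sources of our other techniques where they are used.

\subsection{Overview of our results}

Write $n^*(\alpha,\beta)$ and $\np(\alpha,\beta)$ for the sample sizes needed by the best test and by the best permutation test.

\begin{itemize}
\item \textbf{The sharp price (Theorem~\ref{thm:main} and Proposition~\ref{prop:sharp}).} For two-sample and independence testing on any sample space,
\[
\sup\frac{\np(\alpha,\beta)}{n^*(\alpha,\beta)}\asymp\sqrt{1+\frac{\log(1/\beta)}{\log(1/\alpha)}},
\]
where the supremum is over all sample spaces and classes of alternatives.

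\item \textbf{An exact characterization (Theorem~\ref{thm:exact}).} For every class of two-sample alternatives,
\[
\np(\alpha,\beta)+\log(1/\beta)\asymp n^*(\alpha\beta,\beta).
\]
A permutation test therefore gains nothing, in order, from a level larger than its type II error.

\item \textbf{Three inequalities (Lemma~\ref{lem:pajor}, Theorem~\ref{thm:ustat} and Theorem~\ref{thm:corr}).} These address the three difficulties above. For instance, if a bounded kernel of order $m$ has a small mean under \emph{every} distribution, the factor $N/m$ in Hoeffding's bound for its $U$-statistic can be replaced by essentially $(N/m)^2$.

\item \textbf{Multinomial and density testing (Propositions~\ref{prop:multi} and~\ref{prop:dens}).} We obtain the optimal dependence on $\beta$ for multinomial two-sample permutation tests. We also show that no price is paid in separation rate over convex classes of bounded densities.
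\end{itemize}

\subsection{Outline of the paper}

Section~\ref{sec:back} gives the definitions. Section~\ref{sec:main} presents the general bound and its sharpness, and Section~\ref{sec:exact} the two-sample characterization. Section~\ref{sec:ineq} states the inequalities behind the general bound. Section~\ref{sec:app} contains applications and Section~\ref{sec:disc} concludes. Full proofs are in the appendices.

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$ and $\mathbf\Pi_n$ for its permutations. The letters $c,C$ denote positive universal constants, as do the constants implicit in $\lesssim$ and $\asymp$. The Kullback--Leibler divergence between Bernoulli laws with means $a$ and $b$ is $\kl(a,b)$.

\section{Background}\label{sec:back}

We observe $n$ i.i.d.\ pairs $X_i=(Y_i,Z_i)$ with law $P$ on an arbitrary product of measurable spaces. We consider two problems.
\begin{enumerate}
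\item \textbf{Two-sample testing.} Here $P=P_Y\otimes P_Z$, and the null class $\cP_0$ consists of all such laws with $P_Y=P_Z$. The group $G_n$ permutes the $2n$ pooled observations.
\item \textbf{Independence testing.} Here $P$ is arbitrary, and $\cP_0$ consists of all product laws. The group $G_n$ permutes $Z_1,\dots,Z_n$.
\end{enumerate}
In both problems the class $\cP_1$ of alternatives is nonempty and otherwise arbitrary. A test is a measurable function $\phi$ of the data with values in $[0,1]$. It \emph{has errors $(\alpha,\beta)$} if $\mE_P\phi\le\alpha$ on $\cP_0$ and $\mE_P(1-\phi)\le\beta$ on $\cP_1$. Throughout, $\alpha,\beta\in(0,1/3]$.

\subsection{Permutation procedure}

Let $x^\pi$ denote the data $x$ rearranged by $\pi\in G_n$. We say that $\phi$ has \emph{conditional level} $\alpha$ if
\begin{equation}\label{eq:cond}
\frac1{|G_n|}\sum_{\pi\in G_n}\phi(x^\pi)\le\alpha\qquad\text{for every }x.
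\end{equation}
This implies level $\alpha$ on $\cP_0$. By averaging over cosets, it is enough to verify \eqref{eq:cond} for a subgroup of $G_n$.

The usual permutation test rejects when a statistic exceeds the $1-\alpha$ quantile of its permutation distribution, and it satisfies \eqref{eq:cond}. So do its Monte Carlo, subgroup, sample-splitting and Bonferroni variants. Our lower bounds apply to every test satisfying \eqref{eq:cond}. Our upper bounds are attained by non-randomized tests, and such a test is the usual permutation test based on its own indicator.

\subsection{Minimax sample complexity}

Let $n^*(\alpha,\beta)$ be the least $n$ for which some test has errors $(\alpha,\beta)$. Let $\np(\alpha,\beta)$ be the least $n$ for which some test of conditional level $\alpha$ does. Either may be infinite, and $n^*\le\np$.

The majority vote of an odd number $r$ of independent copies of a test turns an error $a\le1/3$ into at most $\{4a(1-a)\}^{r/2}\le a^{r/20}$. Hence
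\begin{equation}\label{eq:rep}
n^*(\alpha^L,\beta^L)\le(20L+1)\,n^*(\alpha,\beta)\qquad\text{for all integers }L\ge1.
\end{equation}
The same bound holds with any other null class in place of $\cP_0$.

\section{The price of permutation calibration}\label{sec:main}

\begin{theorem}[Universal upper bound]\label{thm:main}
In two-sample testing and in independence testing, for every class $\cP_1$ and all $\alpha,\beta\in(0,1/3]$,
\[
\np(\alpha,\beta)\le C\sqrt{1+\frac{\log(1/\beta)}{\log(1/\alpha)}}\;n^*(\alpha,\beta).
\]
\end{theorem}

In particular $\np\asymp n^*$ whenever $\alpha\le\beta$, however small $\alpha$ is. This is the regime of multiple testing and of Bonferroni-type adaptive tests. The theorem rests on the following decomposition of an arbitrary test.

\begin{lemma}[Decomposition]\label{lem:decomp}
In either problem, let $\phi$ be a test on $n$ pairs with level $\gamma\in(0,e^{-6}]$, and put $m=64n$. There are events $\cA$ and $\cB$, depending on $m$ pairs, such that
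\begin{enumerate}
\item[(i)] $\mP_P(\cA^c)\le2\,\mE_P(1-\phi)$ for every $P\in\cP_1$;
\item[(ii)] $\mP_P(\cB^c)\le\gamma^{1/6}$ for every joint law $P$ of a pair;
\item[(iii)] $\ind_{\cA\cap\cB}$ has conditional level $3\gamma^{1/36}$.
\end{enumerate}
In two-sample testing, (i) and (iii) do not use the level of $\phi$, and (ii) for a given $P$ uses it only when both samples have law $(P_Y+P_Z)/2$.
\end{lemma}

Thus the only advantage an unconditional test has is that it can reject on an event $\cB^c$ that is unlikely under all i.i.d.\ laws, null or not. In the example of the introduction, this role is played by the absence of ties.

\begin{proof}[\textbf{Proof sketch of Theorem~\ref{thm:main}}]
Take $t+1$ times as many pairs and average $\ind_{\cA\cap\cB}$ over all subsamples. By (iii), this average is rarely large after permutation. By (i), it is large under the alternative unless $\cB$ fails on many subsamples. Hoeffding's inequality would bound the probability of that by $\gamma^{ct}$. Since (ii) holds for \emph{every} law, Theorem~\ref{thm:ustat} improves the bound to $\gamma^{ct^2}$, which gives the square root. See Appendices~\ref{app:main} and~\ref{app:decomp}.
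\end{proof}

The factor in Theorem~\ref{thm:main} cannot be improved for any pair of error levels.

\begin{proposition}[Sharpness]\label{prop:sharp}
In each of the following problems,
\[
n^*(\alpha,\beta)\le C\sqrt{d\log(1/\alpha)}\qquad\text{and}\qquad\np(\alpha,\beta)\ge c\sqrt{d\log(1/\beta)}.
\]
\begin{enumerate}
\item[(a)] Two-sample testing on $[d]$ against $\|P_Y-P_Z\|_1=2$, for even $d\ge4\log\{4/(\alpha\beta)\}$.
\item[(b)] Independence testing on $[d]\times[d]$ against the alternative that $Y$ is uniform and $Z=\sigma(Y)$ for an unknown $\sigma\in\mathbf\Pi_d$, for $d\ge d_0(\alpha,\beta)$.
\item[(c)] For any $\eta\in(0,1)$ and $d\ge d_0(\alpha,\beta,\eta)$, a two-sample problem on a finite set, given in Appendix~\ref{app:sharp}, whose alternatives all satisfy $\frac{1-\eta}{1+\eta}\le\frac{dP_Y}{dP_Z}\le\frac{1+\eta}{1-\eta}$.
\end{enumerate}
\end{proposition}

Part (c) shows that the loss is not confined to singular alternatives. It occurs even when the likelihood ratios are arbitrarily close to one.

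\section{An exact characterization for two-sample testing}\label{sec:exact}

For two-sample testing we can say what permutation calibration costs in each individual problem. We may also allow the competing tests to be valid only within a model. For a class $\cC$ of distributions, let $n^*_\cC$ be the sample complexity when the level is required only for $P_Y=P_Z\in\cC$. Taking $\cC$ to be all distributions gives $n^*$.

\begin{theorem}[Exact price]\label{thm:exact}
Consider two-sample testing against any class $\cP_1$. Let $\cC$ contain $(P_Y+P_Z)/2$ for every alternative. Then for all $\alpha,\beta\in(0,1/3]$,
\[
\np(\alpha,\beta)+\log(1/\beta)\asymp n^*_\cC(\alpha\beta,\beta).
\]
\end{theorem}

\begin{proof}[\textbf{Proof sketch}]
The upper bound on $\np$ follows from Lemma~\ref{lem:decomp}. For the converse, take a permutation test of level $1/3$ and let $T$ be its acceptance probability averaged over random subsamples. Under the alternative, $\mE T\lesssim\beta$. Under the null we need $T$ to be unlikely to be small. Condition \eqref{eq:cond} says that, given the pooled data, \emph{every} subsample is accepted with constant probability. The next lemma shows that this is enough. Rejecting when $T\le\sqrt\beta$ then makes both errors $O(\sqrt\beta)$. See Appendix~\ref{app:exact}.
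\end{proof}

\begin{lemma}[Lower tail under subsampling]\label{lem:pajor}
Let $\sigma$ be uniform on $\{0,1\}^N$. For each $S\subseteq[N]$, let $a_S(\sigma)\in[0,1]$ depend only on $\sigma_S=(\sigma_i)_{i\in S}$ and satisfy $\mE a_S(\sigma)\ge1/2$. Let $T(\sigma)=\mE_S\,a_S(\sigma)$, where $S$ contains each index independently with probability $1/4$. Then $\mP(T\le\delta)\le4\delta$ for every $\delta>0$.
\end{lemma}

The proof follows the induction of \citet{pajor1985} for counting shattered sets, with a harmonic mean in place of the indicator of shattering. The lemma resembles reverse hypercontractivity \citep{borell1982,mossel2013}, with erasures in place of noise. \citet{samorodnitsky2016} compares these two operations in terms of entropy.

\begin{remark}\label{rem:exact}\leavevmode
\begin{itemize}
\item The additive term is needed. For two distinct point masses, $\np(\alpha,\beta)\lesssim\log(1/\alpha)$ for every $\beta$.
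\item Theorems~\ref{thm:main} and~\ref{thm:exact} have a consequence that does not mention permutations. In every two-sample problem and for $\beta\le\alpha$,
\[
n^*(\beta,\beta)\lesssim\sqrt{\frac{\log(1/\beta)}{\log(1/\alpha)}}\;n^*(\alpha,\beta)+\log(1/\beta).
\]
Independent repetition gives this only without the square root.
\item Theorem~\ref{thm:exact} does not extend to independence testing. Appendix~\ref{app:exact} gives a $2\times2$ counterexample.
\end{itemize}
\end{remark}

\section{Concentration and correlation inequalities}\label{sec:ineq}

\subsection{$U$-statistics whose mean is small under every law}

\begin{theorem}[Quadratic exponent]\label{thm:ustat}
Let $2\le m\le N$. Let $h$ be a measurable function of $m$ observations, with values in $[0,1]$, such that $\int h\,dR^{\otimes m}\le\gamma$ for every distribution $R$. Let $X_1,\dots,X_N$ be i.i.d., and let $U(h)$ be the average of $h$ over all ordered $m$-tuples with distinct indices. Then for $0<\gamma<u\le1$,
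\[
\mP\{U(h)\ge u\}\le\exp\left\{-\frac{(N-m+1)(N-m+2)}{m(m-1)}\,\kl(u,\gamma)\right\}.
\]
\end{theorem}

The bound of \citet{hoeffding1963} assumes a small mean only under the sampling law, and has the factor $\lfloor N/m\rfloor$. Our factor is asymptotically exact as $N/m\to\infty$. To see this, let $h$ indicate that $m$ points of $[d]$ are distinct, let $u=1$, and sample uniformly. Then $\gamma=\prod_{i<m}(1-i/d)$ and $\mP\{U(h)=1\}=\prod_{i<N}(1-i/d)$. Letting $d\to\infty$ shows that the factor cannot exceed $N(N-1)/\{m(m-1)\}$.

\begin{proof}[\textbf{Proof sketch}]
Conditionally on $U(h)\ge u$, the sample is exchangeable and any $m$ observations are far from every mixture of i.i.d.\ laws. This forces the relative entropy of the first $j$ observations to be strongly convex in $j$, on the scale $m$, so it grows quadratically. Conditioning on an initial segment is the device of \citet{raghavendra2012} and of information-theoretic proofs of de Finetti's theorem \citep{berta2024}. A rate of the form $(m/N)^2$ appears for mean field systems in \citet{lacker2023}. See Appendix~\ref{app:ustat}.
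\end{proof}

\subsection{A correlation inequality for random permutations}

For independence testing we evaluate a test on $Y$'s and $Z$'s drawn from nearly disjoint sets of rows, chosen as follows. Fix $n\ge1$ and a real $k\ge1$, and put $m=64n$ and $\varepsilon=\min\{1,k/n\}$. Let $J_0$ be a uniform $n$-subset of $[m]$, and let
\[
\rho_i=\frac{|J_0\cap\{i,\dots,m\}|}{m-i+1}\le\frac1{62}\qquad(i\le2n).
\]
Given $J_0$, draw independent bits $\omega_1,\dots,\omega_{2n}$ with
\begin{equation}\label{eq:omega}
\mP(\omega_i=1\mid J_0)=\frac\varepsilon2+(1-\varepsilon)\frac{\ind(i\notin J_0)}{2(1-\rho_i)}.
\end{equation}
The set $J_0$ will select the $Z$'s, and $\omega$ will select the $Y$'s. The two selections share at most $k/2$ rows on average.

\begin{theorem}[Correlation inequality]\label{thm:corr}
Let $\pi$ be uniform on $\mathbf\Pi_m$ and independent of $(J_0,\omega)$, and let $J=\pi(J_0)$. Let $g$ be a $[0,1]$-valued function of a point of $\{0,1\}^{2n}$ and an $n$-subset of $[m]$, with uniform average $\bar g$. Then for every $E\subseteq\mathbf\Pi_m$,
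\[
\mE\big[\ind(\pi\in E)\,g(\omega,J)\big]\ge\mP(\pi\in E)^3\,\bar g^{\,3}-e^{-k}.
\]
\end{theorem}

This is a bound of reverse hypercontractive type. The exponents in the standard bounds deteriorate as some outcomes of the coupling become impossible, which happens here as $\varepsilon\to0$. Ours do not.

\begin{proof}[\textbf{Proof sketch}]
Reveal $(\pi_i,\omega_i)$ one row at a time. A one-step inequality holds unless the constraint $\pi\in E$ pushes $\pi_i$ into $J$. If that constraint leaves $\pi_i$ spread out, this is very unlikely, because $J$ is independent of $\pi$. If it concentrates $\pi_i$ on a few values, a large third moment compensates for the small probability $\varepsilon$. See Appendix~\ref{app:corr}.
\end{proof}

\section{Further applications}\label{sec:app}

\subsection{Multinomial testing in the $\ell_1$ distance}

Consider all alternatives at total variation distance at least $\epsilon$ from the null, where $\epsilon$ is below a small absolute constant. For $d_1\ge d_2$ and $\ell=\log(1/\delta)$, put
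\[
\mathsf N(d_1,d_2,\delta)=\frac{d_1^{2/3}d_2^{1/3}\ell^{1/3}}{\epsilon^{4/3}}+\frac{\sqrt{d_1d_2\ell}+\ell}{\epsilon^2}.
\]
\citet[Theorems 1.2 and 1.3]{diakonikolas2021} prove that $n^*(\delta,\delta)\asymp\mathsf N(d,1,\delta)$ for two-sample testing on $[d]$, and that $n^*(\delta,\delta)\asymp\mathsf N(d_1,d_2,\delta)$ for independence testing on $[d_1]\times[d_2]$. Here $d,d_2\ge2$.

\begin{proposition}[Multinomial testing]\label{prop:multi}
Let $\delta=\min\{\alpha,\beta\}$. For two-sample testing, $\np(\alpha,\beta)\lesssim\mathsf N(d,1,\delta)$, with a matching lower bound whenever $\beta\le\alpha$. For independence testing, $\np(\alpha,\beta)\lesssim\mathsf N(d_1,d_2,\delta)$, with a matching lower bound when $\alpha=\beta$.
\end{proposition}

The corresponding bounds in Section 8 of \citet{kim2022} are polynomial in $1/\beta$.

\subsection{Two-sample testing for bounded densities}

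Let $\cC$ be a convex class of distributions with a member $R$ such that $M\le LR$ for every $M\in\cC$. H\"older balls of densities on $[0,1]^d$ that are bounded by $L\ge1$ are examples. For any seminorm on signed measures, consider the alternatives $P_Y,P_Z\in\cC$ with $\|P_Y-P_Z\|\ge\epsilon$, and add $\epsilon$ to the notation.

\begin{proposition}[Bounded densities]\label{prop:dens}
For all $\epsilon>0$ and $\alpha,\beta\in(0,1/3]$,
\[
\np(\alpha,\beta;2\epsilon)\le CL\;n^*_\cC(\alpha,\beta;\epsilon).
\]
\end{proposition}

Over such classes, permutation tests are therefore optimal up to constant factors in the sample size and the separation, uniformly in $\alpha$ and $\beta$. One does not need to know the minimax rate to conclude this.

\section{Discussion}\label{sec:disc}

We found the largest possible cost of permutation calibration at every pair of error levels, and its cost in every balanced two-sample problem. The results concern the best choice of statistic. The statistics we construct average a given test over many subsamples, and we have not tried to optimize their running time or the constants. Showing that a particular familiar statistic is optimal still calls for methods such as those of \citet{kim2022}.

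Two questions remain open. First, we do not know what should replace Theorem~\ref{thm:exact} for independence testing when $\beta\ll\alpha$. Second, our two-sample results assume equal sample sizes. Unbalanced and $K$-sample problems with random group labels are independence problems, so Theorem~\ref{thm:main} covers them, but we have not treated fixed unequal sizes.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use Lemma~\ref{lem:decomp} and Theorem~\ref{thm:ustat}, which are proved below. Assume $n^*(\alpha,\beta)<\infty$. By \eqref{eq:rep}, there is a test on $n\le Cn^*(\alpha,\beta)$ pairs with errors $(\alpha^{144},\beta^{144})$. Let $\cA$, $\cB$ and $m=64n$ be given by Lemma~\ref{lem:decomp} with $\gamma=\alpha^{144}$. Put
\[
t=\left\lceil\sqrt{\log(2/\beta)/\log(1/\alpha)}\,\right\rceil,\qquad N=(t+1)m.
\]
On $N$ pairs, reject when $U(\ind_{\cA\cap\cB})\ge1/4$.

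\paragraph{$\bullet$ Conditional level.} For each $m$-tuple of pairs, the elements of $G_N$ that move only the entries of those pairs form a copy of $G_m$. By (iii), each term of the $U$-statistic therefore has average at most $3\alpha^4$ over $G_N$. By Markov's inequality, the test has conditional level $12\alpha^4\le\alpha$.

\paragraph{$\bullet$ Type II error.} If the test accepts, then $U(\ind_{\cA^c})\ge1/4$ or $U(\ind_{\cB^c})\ge1/2$. By (i) and Markov's inequality, the first event has probability at most $8\beta^{144}\le\beta/2$. By (ii), the kernel $\ind_{\cB^c}$ has mean at most $\alpha^{24}\le\alpha^2/4$ under every law of a pair. Since $\kl(1/2,\alpha^2/4)\ge\log(1/\alpha)$, Theorem~\ref{thm:ustat} bounds the probability of the second event by $\alpha^{t^2}\le\beta/2$. The sample size $N$ has the claimed order. \qed

\section{Proof of Lemma~\ref{lem:decomp}}\label{app:decomp}

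\subsection{Two-sample testing}

Let $A=\phi(Y_1,\dots,Y_n;Z_{n+1},\dots,Z_{2n})$. Let $H$ be the subgroup generated by the swaps $Y_i\leftrightarrow Z_i$, and let $B$ be the average of $A$ over $H$. Define
\[
\cA=\{A\ge1/2\},\qquad\cB=\{B\le\sqrt\gamma\}.
\]
Markov's inequality gives (i).

The statistic $A$ uses one entry from each of $2n$ different pairs. After uniformly random swaps, these entries are i.i.d.\ with law $(P_Y+P_Z)/2$, whatever the joint law $P$. Hence $\mE_PB\le\gamma$ and $\mP_P(\cB^c)\le\sqrt\gamma$, which gives (ii).

The event $\cB$ is invariant under $H$. The average of $\ind_{\cA\cap\cB}$ over $H$ is therefore at most $2B\ind_\cB\le2\sqrt\gamma$, which gives (iii).

\subsection{Independence testing}

Averaging over the order of the pairs changes no error probability, so we assume that $\phi$ is symmetric in the pairs. Let $\bar\phi$ be its average over permutations of the $Z$'s. Then $\bar\phi$ has level $\gamma$ and is symmetric in the $Y$'s and in the $Z$'s separately. Thus $\bar\phi(Y_I,Z_J)$ is well defined for $n$-subsets $I,J\subseteq[m]$.

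\paragraph{Step 1: overlapping subsamples.} We claim that for every joint law $P$ and fixed $I,J$,
\begin{equation}\label{eq:plant}
\mE_P\,\bar\phi(Y_I,Z_J)\le\gamma\,e^{2|I\cap J|}.
\end{equation}
Let $r=|I\cap J|$ and condition on the pairs $(y_i,z_i)$ with $i\in I\cap J$. The remaining $n-r$ $Y$'s and $n-r$ $Z$'s are mutually independent, with laws $P_Y$ and $P_Z$. Define
\[
P_Y'=\Big(1-\frac rn\Big)P_Y+\frac1n\sum_{i\in I\cap J}\delta_{y_i},
\]
and define $P_Z'$ in the same way. In $n$ draws from this mixture, the probability that each of the $r$ added components is chosen exactly once is
\[
\frac{n!}{(n-r)!\,n^r}\Big(1-\frac rn\Big)^{n-r}=\frac{n!/n^n}{(n-r)!/(n-r)^{n-r}}\ge e^{-r},
\]
because consecutive terms of the sequence $j!/j^j$ have ratio at least $1/e$. Given that this happens for both coordinates, the two unordered samples from $P_Y'\otimes P_Z'$ have the conditional law of $(Y_I,Z_J)$. Since $\bar\phi$ has mean at most $\gamma$ under $P_Y'\otimes P_Z'$, we obtain \eqref{eq:plant}.

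\paragraph{Step 2: the events.} Let $k=\frac16\log(1/\gamma)\ge1$. For $\omega\in\{0,1\}^{2n}$, let $I(\omega)$ be the set of positions of its first $n$ ones. If $\omega$ has fewer than $n$ ones, every value of $\phi$ or $\bar\phi$ involving $I(\omega)$ is defined to be zero. For data $x=((y_i,z_i))_{i\le m}$, set
\[
A(x)=2^{-2n}\sum_{\omega}\phi\big((y_i,z_i)_{i\in I(\omega)}\big),\qquad
B(x)=\mE_{J_0,\omega}\,\bar\phi(y_{I(\omega)},z_{J_0}),
\]
where $(J_0,\omega)$ in $B$ is drawn as in \eqref{eq:omega}. Define
\[
\cA=\{A\ge1/4\},\qquad\cB=\{B\le e^{-k}\}.
\]

Let $p_0\ge1/2$ be the fraction of vectors $\omega$ with at least $n$ ones. The variable $p_0-A$ is nonnegative, has mean $p_0\mE_P(1-\phi)$, and exceeds $p_0/2$ on $\cA^c$. This gives (i).

Given $J_0$, the overlap $|I(\omega)\cap J_0|$ is bounded by a sum of at most $n$ independent Bernoulli$(\varepsilon/2)$ variables. By \eqref{eq:plant} and $\varepsilon n\le k$,
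\[
\mE_PB\le\gamma\{1+\varepsilon(e^2-1)/2\}^n\le e^{-6k}e^{4k}.
\]
Hence $\mP_P(\cB^c)\le e^{-k}=\gamma^{1/6}$, which is (ii).

\paragraph{Step 3: conditional level.} Fix $x$. Let $E=\{\pi:x^\pi\in\cA\cap\cB\}$ and $g(\omega,J)=\bar\phi(y_{I(\omega)},z_J)$. A uniform $\pi$ maps any fixed $n$-set to a uniform $n$-set in uniform order. Therefore
\[
\bar g=\mE_\pi A(x^\pi)\ge\tfrac14\mP(\pi\in E).
\]
On the other hand, $B(x^\pi)=\mE_{J_0,\omega}\,g(\omega,\pi(J_0))$, so
\[
\mE\big[\ind(\pi\in E)\,g(\omega,J)\big]=\mE_\pi\big[\ind(\pi\in E)B(x^\pi)\big]\le e^{-k}.
\]
Theorem~\ref{thm:corr} gives $\mP(\pi\in E)^6/64\le2e^{-k}$. Hence $\mP(\pi\in E)\le3e^{-k/6}=3\gamma^{1/36}$, which is (iii). \qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

All three lower bounds use the same observation. Put a prior on $\cP_1$, and let $Q$ be the resulting law of $N$ pairs. Suppose that $Q(\cdot\mid D)$ is invariant under $G_N$ for some event $D$. By \eqref{eq:cond}, a test of conditional level $\alpha$ rejects with probability at most $\alpha$ given $D$. If its type II error is at most $\beta$, then
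\begin{equation}\label{eq:lb}
\beta\ge\tfrac23\,Q(D).
\end{equation}
We also use two birthday bounds. By Maclaurin's inequality, $n$ draws from any law on $[d]$ are distinct with probability at most $e^{-n(n-1)/(2d)}$. For $n\le d/2$, uniform draws are distinct with probability at least $e^{-n^2/d}$.

\paragraph{Part (a).} Reject when the two samples have no value in common. The type II error is zero. To bound the level under a common law $M$, replace both sample sizes by independent Poisson$(n/2)$ variables. Both are at most $n$ with probability at least $1/4$, and the rejection event is preserved by deleting observations. With $\lambda_i=nM(i)/2$, the level is therefore at most
\[
4\prod_{i}\{1-(1-e^{-\lambda_i})^2\}=4\exp\Big\{-\sum_i\psi(\lambda_i)\Big\},\qquad\psi(\lambda)=\lambda-\log(2-e^{-\lambda}).
\]
The function $\psi$ is convex, and $\psi(\lambda)\ge(1-e^{-\lambda})^2\ge\lambda^2/4$ on $[0,1]$. For $n\le2d$, Jensen's inequality bounds the level by $4e^{-n^2/(16d)}$. Thus $n=\lceil4\sqrt{d\log(4/\alpha)}\rceil\le2d$ suffices.

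For the lower bound, let $P_Y$ be uniform on a uniformly random half of $[d]$, and let $P_Z$ be uniform on the other half. Let $D$ be the event that all $2N$ observations are distinct. The law $Q$ is invariant under relabeling of $[d]$, so $Q(\cdot\mid D)$ is uniform on $D$. For $N\le d/4$ we have $Q(D)\ge e^{-4N^2/d}$, and \eqref{eq:lb} gives $N\ge c\sqrt{d\log(1/\beta)}$. For $N>d/4$, the same bound follows from the assumption on $d$.

\paragraph{Part (b).} Ties among the $Y$'s define a partition of $[n]$, and so do ties among the $Z$'s. Reject when the two partitions are equal and have more than one block. The type II error is $d^{1-n}$.

Under the null, the partitions are independent and exchangeable. Let $n\ge5$, and consider a partition that is neither a single block nor all singletons. Its stabilizer in $\mathbf\Pi_n$ is not 2-transitive, so it does not contain the alternating group and has index at least $n$. Such a partition therefore has probability at most $1/n$. The level is at most $e^{-n(n-1)/(2d)}+1/n$. For large $d$, the choice $n=\lceil\sqrt{2d\log(2/\alpha)}\rceil+1$ gives errors $(\alpha,\beta)$.

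For the lower bound, take $\sigma$ uniform and let $D$ be the event that the $Y$'s are distinct. Given $D$, the $Z$'s form a uniform sequence of distinct values, independent of the $Y$'s. Since $Q(D)\ge e^{-N^2/d}$ for $N\le d/2$, the bound follows from \eqref{eq:lb}.

\paragraph{Part (c).} Let $F$ be the field with $2^d$ elements, identified with $\{0,1\}^d$, and let $\langle\cdot,\cdot\rangle$ be the inner product modulo 2. The alternatives are indexed by $\theta\in F$ and $(b_u)_{u\in[d]}\in F^d$. An observation is $(U,S,V,W,\xi)$, where $U\in[d]$ and $S,W\in F$ are independent and uniform, and $V=b_U+S\theta$. The bit $\xi$ equals $\langle\theta,W\rangle$ with probability $(1+\eta)/2$ under $P_Y$ and $(1-\eta)/2$ under $P_Z$. The likelihood ratio is as claimed.

Examine $n=\lceil\sqrt{2d\log(2/\alpha)}\rceil+1$ observations of the first sample. If their $U$'s are distinct, reject. Otherwise take the first two with equal $U$, and accept if their $S$'s are equal. In the remaining case compute $\hat\theta=(V-V')/(S-S')$. Using $n'$ fresh observations from each sample, reject if the two frequencies of $\{\xi=\langle\hat\theta,W\rangle\}$ differ by at least $\eta/2$.

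Under an alternative, $\hat\theta=\theta$. By Hoeffding's inequality, the last step has errors $(\alpha/2,\beta/2)$ for some $n'$ that depends only on $\alpha,\beta,\eta$. The whole test has level $\alpha$ and type II error at most $2^{-d}+\beta/2$. For large $d$, this is at most $\beta$ and $n'\le n$.

For the lower bound, take $\theta$ and the $b_u$ independent and uniform. Let $D$ be the event that the $2N$ values of $U$ are distinct and the $2N$ values of $W$ are linearly independent over $\{0,1\}$. On $D$, given all $U,S,W$ and $\theta$, the $V$'s are independent and uniform. Given all $U,S,V,W$, the parities $\langle\theta,W\rangle$ are then independent fair bits, and so are the $\xi$'s. Thus $Q(\cdot\mid D)$ is uniform on $D$. For $N\le d/4$ and large $d$, we have $Q(D)\ge(1-2^{2N-d})e^{-4N^2/d}\ge0.9\,e^{-4N^2/d}$, and \eqref{eq:lb} completes the proof. \qed

\section{Proofs for Section~\ref{sec:exact}}\label{app:exact}

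\subsection{Proof of Lemma~\ref{lem:pajor}}

For $g\ge0$ on the cube, let $H(g)=1/\mE[1/g]$ be its harmonic mean, with $H(g)=0$ if $g$ vanishes somewhere. The functional $H$ is concave. We first show that for every $f\ge0$,
\begin{equation}\label{eq:pajor}
\mE_S\sqrt{H\big(\mE[f\mid\sigma_S]\big)}\ge\mE\sqrt f.
\end{equation}

We use induction on $N$, the case $N=0$ being trivial. Let $f_0$ and $f_1$ be the restrictions of $f$ to $\sigma_N=0$ and $\sigma_N=1$. For $S\subseteq[N-1]$, put $u=H(\mE[f_0\mid\sigma_S])$ and $v=H(\mE[f_1\mid\sigma_S])$. By concavity and by the definition of $H$,
\[
H\big(\mE[f\mid\sigma_S]\big)\ge\frac{u+v}2,\qquad H\big(\mE[f\mid\sigma_{S\cup\{N\}}]\big)=\frac{2uv}{u+v},
\]
with $0/0=0$. Moreover,
\[
\frac34\sqrt{\frac{u+v}2}+\frac14\sqrt{\frac{2uv}{u+v}}\ge\frac{\sqrt u+\sqrt v}2.
\]
Indeed, after scaling to $u+v=2$ and writing $s=\sqrt{uv}$, this reads $(3+s)/4\ge\sqrt{(1+s)/2}$, which is equivalent to $(1-s)^2\ge0$. Averaging over $S\subseteq[N-1]$ and applying the induction hypothesis to $f_0$ and $f_1$ proves \eqref{eq:pajor}.

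Now take $f=\ind(T\le\delta)$ and $g_S=\mE[f\mid\sigma_S]$. By the Cauchy--Schwarz inequality and $\sqrt{a_S}\ge a_S$,
\[
\mE[fa_S]=\mE[g_Sa_S]\ge H(g_S)\big(\mE\sqrt{a_S}\big)^2\ge H(g_S)/4.
\]
Average over $S$ and use Jensen's inequality and \eqref{eq:pajor}:
\[
\delta\,\mP(T\le\delta)\ge\mE[fT]\ge\tfrac14\Big(\mE_S\sqrt{H(g_S)}\Big)^2\ge\tfrac14\mP(T\le\delta)^2.
\]
This proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

\paragraph{$\bullet$ Upper bound.} Suppose that a test on $n$ pairs has errors $(\alpha\beta,\beta)$ with null class $\cC$. For an alternative with $M=(P_Y+P_Z)/2$, we have $P_Y^{\otimes n}\otimes P_Z^{\otimes n}\le4^nM^{\otimes2n}$. Hence $1-\beta\le4^n\alpha\beta$, and so $\log(1/\beta)\lesssim n$.

Use \eqref{eq:rep} to reach errors $((\alpha\beta)^{144},\beta^{144})$, and apply Lemma~\ref{lem:decomp}, including its last sentence. The test $\ind_{\cA\cap\cB}$ uses $O(n)$ pairs. It has conditional level $3(\alpha\beta)^4\le\alpha$ and type II error at most $2\beta^{144}+(\alpha\beta)^{24}\le\beta$.

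\paragraph{$\bullet$ Lower bound.} Since $n^*_\cC\le n^*$, it suffices to bound $n^*(\alpha\beta,\beta)$. Let $\phi$ be a test on $n=\np(\alpha,\beta)$ pairs with conditional level $\alpha$ and type II error at most $\beta$. If $\beta\ge\min\{\alpha,3^{-8}\}$, then $\alpha\beta\ge\alpha^9$ and \eqref{eq:rep} suffices. Assume therefore that $\beta<\min\{\alpha,3^{-8}\}$.

Take $N=64(n+\lceil\log(1/\beta)\rceil)$ pairs and independent fair bits $\sigma_1,\dots,\sigma_N$. Let $V_i=Y_i$ if $\sigma_i=0$, and $V_i=Z_i$ otherwise. For $S\subseteq[N]$, define $a_S(\sigma)$ as follows.
\begin{itemize}
\item If $|S|<8n$, let $a_S=1$.
\item If $|S|\ge8n$ and some label occurs fewer than $n$ times in $S$, let $a_S=0$.
\item Otherwise, let $a_S$ be the average of $1-\phi(V_{i_1},\dots,V_{i_n};V_{j_1},\dots,V_{j_n})$ over ordered tuples of distinct indices in $S$, where the $i$'s have label 0 and the $j$'s have label 1.
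\end{itemize}
Let $T=\mE_Sa_S$ as in Lemma~\ref{lem:pajor}, and reject when $T\le\sqrt\beta$.

Under the null, $\sigma$ is independent of $V=(V_1,\dots,V_N)$. Fix $V$ and a set $S$ with $|S|\ge8n$. By Hoeffding's inequality, both labels occur at least $n$ times in $S$ with probability at least $1-2e^{-9/4}\ge3/4$. Given this event, the random tuple $(i_1,\dots,j_n)$ is uniform among ordered tuples of distinct elements of $S$. Hence \eqref{eq:cond} gives $\mE_\sigma a_S\ge\frac34(1-\alpha)\ge\frac12$. Lemma~\ref{lem:pajor}, applied conditionally on $V$, bounds the level by $4\sqrt\beta$.

Under an alternative, given $\sigma$, each admissible tuple has law $P_Y^{\otimes n}\otimes P_Z^{\otimes n}$. Therefore
\[
\mE T\le\beta+\mP(|S|<N/8)\le\beta+e^{-N/32}\le2\beta,
\]
and the type II error is at most $2\sqrt\beta$. Both errors are at most $\beta^{1/4}\le1/3$. By \eqref{eq:rep} with $L=8$, both can be reduced to $\beta^2\le\alpha\beta$ using $O(N)$ pairs. \qed

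\subsection{The counterexample in Remark~\ref{rem:exact}}

Consider independence testing on $\{0,1\}^2$ against the single alternative $P(1,0)=P(0,1)=\lambda$, $P(0,0)=1-2\lambda$. Reject if the cell $(1,1)$ is empty and each variable equals 1 at least $\lambda n/2$ times. The conditional level is at most $(1-\lambda/2)^{\lambda n/2}\le e^{-\lambda^2n/4}$, and the type II error is at most $2e^{-\lambda n/8}$. Thus $\np(\alpha,\beta)\lesssim\lambda^{-2}\log(1/\alpha)$ for all sufficiently small $\lambda$.

On the other hand, $\mathrm{KL}(P\,\|\,P_Y\otimes P_Z)\le\chi^2(P\,\|\,P_Y\otimes P_Z)=\lambda^2/(1-\lambda)^2$. By data processing, $n^*(\alpha\beta,\beta)\gtrsim\lambda^{-2}\log(1/\beta)$. Letting $\lambda\to0$ and then $\beta\to0$ shows that the characterization fails.

\section{Proof of Theorem~\ref{thm:ustat}}\label{app:ustat}

Let $P$ be the law of $X_1$ and let $E=\{U(h)\ge u\}$. We may assume $\mP(E)>0$. The conditional law $\nu$ of the sample given $E$ is exchangeable. Let $f_j$ be the density of its first $j$ coordinates with respect to $P^{\otimes j}$, with $f_0=1$. These densities are bounded, so the relative entropies $D_j=\mE_\nu\log f_j$ are finite. We have $D_0=0$ and $D_N=\log\{1/\mP(E)\}$. Put $d_j=D_{j+1}-D_j$, and note that $d_0\ge0$.

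\paragraph{Step 1: comparison with an i.i.d.\ mixture.} Let $R_j$ be the conditional law of $X_{j+1}$ given $X_1,\dots,X_j$ under $\nu$. It has density $f_{j+1}/f_j$. For $j+r\le N$, compare two laws of $(X_1,\dots,X_{j+r})$. The first is the marginal of $\nu$. The second draws $X_1,\dots,X_j$ from $\nu$ and then draws $r$ i.i.d.\ points from $R_j$. By exchangeability, the Kullback--Leibler divergence of the first law from the second is
\begin{equation}\label{eq:tc}
D_{j+r}-D_j-r\,d_j.
\end{equation}
Taking $r=2$ shows that $e_l:=d_l-d_{l-1}\ge0$ for $1\le l\le N-1$.

Now take $r=m$. The mean of $h(X_{j+1},\dots,X_{j+m})$ is $\mE_\nu U(h)\ge u$ under the first law. It is at most $\gamma$ under the second, by the hypothesis applied to $R_j$. The data processing inequality and \eqref{eq:tc} give
\begin{equation}\label{eq:curv}
\kl(u,\gamma)\le\sum_{i=0}^{m-1}(d_{j+i}-d_j)=\sum_{i=1}^{m-1}(m-i)\,e_{j+i}\qquad(0\le j\le N-m).
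\end{equation}

\paragraph{Step 2: summation.} Since $d_0\ge0$,
\[
D_N=\sum_{l=0}^{N-1}d_l\ge\sum_{l=1}^{N-1}(N-l)\,e_l.
\]
Multiply \eqref{eq:curv} by $N-m+1-j$, which is at most $N-j-i$ for every $i\le m-1$, and sum over $j$. This gives
\[
\binom{N-m+2}2\kl(u,\gamma)\le\sum_{i=1}^{m-1}(m-i)\sum_{j=0}^{N-m}(N-j-i)\,e_{j+i}\le\binom m2D_N,
\]
which is the stated bound. \qed

\section{Proof of Theorem~\ref{thm:corr}}\label{app:corr}

\paragraph{Step 1: a one-step inequality.} Let $j$ be uniform on a finite set, and let $K$ be a subset of probability $\rho\le1/16$. Given $j$, let the bit $w$ equal 1 with probability $\ind(j\notin K)/\{2(1-\rho)\}$. Marginally, $w$ is fair. We claim that for nonnegative functions $f=f(j)$ and $v=v(w)$,
\begin{equation}\label{eq:onestep}
\mE[f\ind_K]\le\tfrac14\mE f\quad\Longrightarrow\quad\mE[f^3v^3]\ge(\mE f)^3(\mE v)^3.
\end{equation}

By Jensen's inequality it suffices to prove this with squares in place of cubes. The cases $\rho=0$ and $\mE f\,\mE v=0$ are immediate. Otherwise normalize so that $\mE f=1$, $v(1)=1+s$ and $v(0)=1-s$. Let $a$ and $b$ be the averages of $f$ on $K$ and on $K^c$, and put
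\[
V=\rho a^2+(1-\rho)b^2=1+\rho(1-\rho)(a-b)^2.
\]
The conditional mean of $2w-1$ given $j$ is $-1$ on $K$ and $\rho/(1-\rho)$ on $K^c$. Apply Jensen's inequality on each of these two sets, and then minimize over $s$:
\[
\mE[f^2v^2]\ge(1+s^2)V-2s\rho(a^2-b^2)\ge V-\frac{\rho^2(a-b)^2(a+b)^2}V.
\]
The right side is at least 1 provided that $(1-\rho)V\ge\rho(a+b)^2$. Write $x=\rho a\le1/4$, so that $b=(1-x)/(1-\rho)$. Then $xb\le1/5$ and $\rho b^2\le16/225$. Consequently,
\[
(1-\rho)V-\rho(a+b)^2=1-2x-2xb-\rho b^2\ge1-\frac12-\frac25-\frac{16}{225}>0.
\]
This proves \eqref{eq:onestep}.

\paragraph{Step 2: a submartingale.} The set $J=\pi(J_0)$ is uniform and independent of $\pi$. Let $\Omega_i=[m]\setminus\{\pi_1,\dots,\pi_{i-1}\}$. Then $i\in J_0$ if and only if $\pi_i\in J$, and $\rho_i=|J\cap\Omega_i|/|\Omega_i|$.

Let $\mathcal F_i$ be generated by $J$ and $(\pi_l,\omega_l)_{l\le i}$. Given $\mathcal F_{i-1}$, the value $\pi_i$ is uniform on $\Omega_i$. By \eqref{eq:omega}, the conditional law of $(\pi_i,\omega_i)$ is a mixture. With weight $1-\varepsilon$ it is the law in Step 1 with $K=J\cap\Omega_i$. With weight $\varepsilon$ the bit is fair and independent of $\pi_i$.

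Let $F_i=\mP(\pi\in E\mid\pi_1,\dots,\pi_i)$. Let $\Gamma_i$ be the average of $g(\omega,J)$ over uniform values of the last $2n-i$ bits. Given $\mathcal F_{i-1}$, we can write $F_i=f(\pi_i)$ and $\Gamma_i=v(\omega_i)$, where the uniform means are $\mE f=F_{i-1}$ and $\mE v=\Gamma_{i-1}$. The function $f$ depends only on $\pi_1,\dots,\pi_{i-1}$. Call step $i$ \emph{exceptional} if
\[
\mE[f\ind_K]>\tfrac14\mE f\qquad\text{and}\qquad\varepsilon\,\mE f^3<(\mE f)^3.
\]
This event belongs to $\mathcal F_{i-1}$. At a step that is not exceptional,
\begin{equation}\label{eq:sub}
\mE\big[(F_i\Gamma_i)^3\mid\mathcal F_{i-1}\big]\ge(F_{i-1}\Gamma_{i-1})^3.
\end{equation}
Indeed, if the first condition fails, both components of the mixture satisfy this inequality, by \eqref{eq:onestep} and Jensen's inequality. If the second condition fails, the independent component alone contributes $\varepsilon\,\mE f^3\,\mE v^3\ge(\mE f)^3(\mE v)^3$.

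Let $\Lambda_i=(F_i\Gamma_i)^3$ if none of the first $i$ steps is exceptional, and let $\Lambda_i=1$ otherwise. Since $\Lambda_i\le1$, inequality \eqref{eq:sub} shows that $(\Lambda_i)$ is a submartingale. Also $\Gamma_{2n}=g(\omega,J)$ and $F_{2n}=\mP(\pi\in E\mid\mathcal F_{2n})$. Hence
\begin{equation}\label{eq:end}
\mP(\pi\in E)^3\,\bar g^{\,3}\le\mE\Lambda_0\le\mE\Lambda_{2n}\le\mE\big[\ind(\pi\in E)g(\omega,J)\big]+\mP(\text{some step is exceptional}).
\end{equation}

\paragraph{Step 3: exceptional steps are rare.} If $k\ge n$, then $\varepsilon=1$ and no step is exceptional. Let $k<n$, and fix $i\le2n$. Condition on values of $\pi_1,\dots,\pi_{i-1}$ for which $\varepsilon\mE f^3<(\mE f)^3$. Define a probability vector on $[m]$ by $\mu(j)=f(j)/(|\Omega_i|\,\mE f)$ for $j\in\Omega_i$, and $\mu(j)=0$ elsewhere.

Let $R=\sqrt{8/\varepsilon}$. The points with $f(j)>R\,\mE f$ have total $\mu$-mass at most $\mE f^3/\{R^2(\mE f)^3\}<1/8$. Every other point has mass at most $\tau=R/(62n)$. If the step is exceptional, then $\mu(J)>1/4$, so the points of the second kind that lie in $J$ have total mass more than $1/8$.

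Under our conditioning, $J$ is still a uniform $n$-subset of $[m]$, so this total has mean at most $1/64$. The Chernoff bound remains valid for sampling without replacement \citep[Theorem 4]{hoeffding1963}. It bounds the probability of an exceptional step by
\[
(e/8)^{1/(8\tau)}\le\exp\{-1/(8\tau)\}\le\exp\{-2.7\sqrt{nk}\}.
\]
Since $1\le k\le n$, the union bound over the $2n$ steps is at most $e^{-k}\cdot2n\,e^{-1.7\sqrt n}\le e^{-k}$. Substituting into \eqref{eq:end} completes the proof. \qed

\section{Proofs for Section~\ref{sec:app}}

\subsection{Proof of Proposition~\ref{prop:multi}}

By Theorem~\ref{thm:main}, $\np(\alpha,\beta)\le\np(\delta,\delta)\lesssim n^*(\delta,\delta)$, which gives both upper bounds. The lower bound for $\alpha=\beta$ follows from $\np\ge n^*$.

For two-sample testing, Theorem~\ref{thm:exact} gives $\np(\alpha,\beta)+\log(1/\beta)\gtrsim n^*(\beta,\beta)$. It remains to absorb the additive term. Under the alternative $P_Y=\delta_1$, $P_Z=(\delta_1+\delta_2)/2$, all observations equal 1 with probability $2^{-N}$. By \eqref{eq:lb}, $\np(\alpha,\beta)\gtrsim\log(1/\beta)$. \qed

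\subsection{Proof of Proposition~\ref{prop:dens}}

By convexity and Theorem~\ref{thm:exact}, it suffices to show that $n^*_\cC(\alpha\beta,\beta;2\epsilon)\le CL\,n^*_\cC(\alpha,\beta;\epsilon)$. For $\alpha\le\beta$ this follows from \eqref{eq:rep}, so let $\beta<\alpha$.

We smooth a test by resampling, as \citet{liu2020} do to prove strong converses. We use the following reverse hypercontractive inequality \citep{mossel2013}. On any probability space, let $\mathsf Sf=(1-\lambda)f+\lambda\mE f$. If $q<p<1$ and $1-\lambda\le(1-p)/(1-q)$, then $\|\mathsf S^{\otimes r}f\|_q\ge\|f\|_p$ for all $r\ge1$ and all bounded $f\ge0$. We take $\lambda=1/(L+1)$ and $p=-q=s:=1/(2L+1)$.

By \eqref{eq:rep}, there is a test $\phi$ for separation $\epsilon$ on $n\le CL\,n^*_\cC(\alpha,\beta;\epsilon)$ pairs with errors $(1/3,\beta')$, where $\beta'=\beta^{6/s}$. Let $\mathsf K$ be the Markov kernel that keeps an observation with probability $1/2$ and otherwise replaces it by a draw from $R$. Put $T=\mathsf K^{\otimes2n}(1-\phi)$, and reject when $T\le\sqrt{\beta'}$.

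The kernel maps an alternative at separation $2\epsilon$ to one at separation $\epsilon$. Hence $\mE T\le\beta'$, and the type II error is at most $\sqrt{\beta'}\le\beta$.

Under a null law $M\in\cC$, the resampled observations have law $M'=(M+R)/2\in\cC$, and $R/2\ge\lambda M'$. Therefore $\mathsf K'=(\mathsf K-\lambda M')/(1-\lambda)$ is a Markov kernel taking $M$ to $M'$, and $\mathsf K=\mathsf S\mathsf K'$ with $\mathsf S$ defined under $M$. The function $f=(\mathsf K')^{\otimes2n}(1-\phi)$ takes values in $[0,1]$ and has mean at least $2/3$. Since $T=\mathsf S^{\otimes2n}f$,
\[
\mE T^{-s}\le1/\mE f^s\le3/2.
\]
By Markov's inequality, the level is at most $\frac32(\beta')^{s/2}=\frac32\beta^3\le\alpha\beta$. \qed

\end{document}
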